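\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bB}{\mathbf{B}}

\title{Local Minima of the Procrustes Problem for\\ Group-and-Shuffle Orthogonal Matrices}
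\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-and-Shuffle orthogonal matrices are products of block-diagonal orthogonal factors and fixed permutations. Aliev and Rakhuba recently proposed to fit them by Riemannian gradient descent. We ask where such a method can stop on the best approximation problem. For two factors with unitary blocks, any permutation and any target, we prove that every second-order critical point is optimal within a factor of $9$. For real blocks a similar bound holds with an additional term of order $\sqrt{k}$, where $k$ is the number of blocks in a factor. We explain this term by describing the local minima for exactly representable targets. The description allows any number of factors, provided that each matrix entry is carried by at most one path, as in Monarch and butterfly matrices. With unitary blocks every local minimum is global. With real blocks every local minimizer is the target with Householder reflections inserted into mutually orthogonal blocks, and for block size at least three the locally minimal squared errors are exactly $0,4,\dots,4k$. The approximation guarantee itself is special to two factors: with three, an arbitrarily small perturbation of a representable target can create a local minimizer orthogonal to it.
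\end{abstract}

\section{Introduction}
Orthogonal matrices with few parameters are useful whenever a norm-preserving map has to be stored, applied and trained cheaply. Butterfly matrices \cite{Dao19} and Monarch matrices \cite{Dao22} give two such families, and the \emph{Group-and-Shuffle} ($\GS$) class \cite{GS} contains both. With orthogonal blocks they serve as adapters for fine-tuning large models \cite{BOFT,GS}.

\begin{definition}
Let $\F\in\{\R,\C\}$. Fix permutation matrices $P_1,\dots,P_{m-1}$ of order $N$ and factorizations $N=k_lb_l$ with $b_l\ge2$. The class $\cA_m^{\F}$ consists of the matrices
\[
A=B_mP_{m-1}B_{m-1}\cdots P_1B_1,
\]
where $B_l$ is block-diagonal with $k_l$ blocks of size $b_l\times b_l$. The blocks are orthogonal if $\F=\R$ and unitary if $\F=\C$.
\end{definition}

These are the classes $\cA_m^{\mathrm{orth}}$ and $\cA_m^{\mathrm{unit}}$ of Aliev and Rakhuba \cite{AR}. For $m=2$ they are compact manifolds \cite{OF}, and \cite{AR} develops Riemannian gradient descent on them. Its first test is the \emph{$\GS$ Procrustes problem}
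\begin{equation}\label{eq:problem}
\min_{A\in\cA_m^{\F}}\|A-Z\|^2,
\end{equation}
with the target $Z$ either inside or outside the class. Throughout, $\|\cdot\|$ is the Frobenius norm. Fixed permutations at the two ends of the product can be absorbed into $Z$.

The evidence in \cite{AR} is numerical, and the problem is not convex. \emph{At which points can a local method stop, and how far from optimal are they?} For two factors with unconstrained blocks, the problem splits into independent low-rank approximations. Orthogonality couples these pieces, so that argument is lost. We show that the answer depends on the field, although the same algorithm applies to both fields \cite[Appendix~E]{AR}.

We regard \eqref{eq:problem} as a problem in the tuple $\bB$ of all blocks. A point is \emph{second-order critical} if, along every smooth curve through it, the objective has zero first derivative and nonnegative second derivative. All local minimizers have this property. The remaining critical points are strict saddles, which gradient descent with small steps avoids from almost every starting point \cite{Lee}.

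\paragraph{1.1. Contributions}
\begin{enumerate}
\item For $m=2$, any permutation and any target, every second-order critical point satisfies
\[
\|A-Z\|\le 9\dist(Z,\cA_2^{\C})
\qquad\text{or}\qquad
\|A-Z\|\le 13\dist(Z,\cA_2^{\R})+4\sqrt{k},
\]
according to the field, where $k=\max(k_1,k_2)$. The term $4\sqrt k$ disappears at points that no blockwise reflection improves.
\item For $Z$ in the class and any unique-path architecture, we prove that unitary blocks give no spurious local minima. This covers the Perfect Shuffle with $b^m\le N$, and in particular full butterfly matrices.
\item In the same setting we find the form of all local minimizers with real blocks. We also decide which points of this form are local minimizers, apart from one case of equality. For $b\ge3$ the largest relative error at a local minimizer is exactly $2/\sqrt b$.
\item We show that the spurious minima are not caused by a determinant obstruction. For fixed $b\ge3$ and $m\ge2$, with $b^m$ dividing $N$, gradient flow from the identity misses a random representable target with probability at least $1-e^{-cN}$.
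\item We show that the constant $9$ cannot be lowered below $\sqrt5$, and that no constant exists for $m\ge3$.
\end{enumerate}

\paragraph{1.2. Structure of the paper}
Section~\ref{sec:block} recalls the optimality conditions for one block. Section~\ref{sec:two} proves the guarantee for two factors. Section~\ref{sec:many} describes the local minimizers for representable targets, and Section~\ref{sec:consequences} treats gradient flow and perturbed targets. The appendix handles a degenerate case in the proof of the description.

\paragraph{Related Work}
The closest earlier result is due to Le, Riccietti and Gribonval \cite{LRG}. They exclude spurious local minima for two unconstrained factors whose fixed supports satisfy a condition that includes the Monarch case. Yoshizawa \cite{Yoshizawa} studies the Hessian and the gradient flow of Monarch approximation. For unconstrained butterfly factors there are identifiability results \cite{ZRG} and direct algorithms with quasi-optimal error \cite{LZRG,Persson}. A representable target can therefore be factorized without optimization. Our subject is the behaviour of the local methods that are used in training. To our knowledge, neither a bound for second-order critical points nor a description of local minima was known for orthogonal or unitary $\GS$ matrices.

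Three ideas are borrowed. The analysis of a linear function on a single orthogonal or unitary group is classical \cite{Frankel}. Summing the second-order condition over test directions built from a reference solution is standard in synchronization problems; see \cite{MB}. Moving inside a level set to reach a less degenerate local minimizer is used for deep linear networks in \cite{LvB}.

\section{Optimality Conditions for a Single Block}\label{sec:block}
We write $|M|=(M^*M)^{1/2}$, and $H_u=I-2uu^\top$ for a real unit vector $u$. For $\F=\R$ the words unitary and Hermitian mean orthogonal and symmetric. Since $\|A\|^2=N$, problem \eqref{eq:problem} amounts to maximizing
\[
f(\bB)=\re\tr(Z^*A).
\]
This function is affine in each block, which leads to the following conditions.

\begin{lemma}\label{lem:block}
Let $S\in\F^{b\times b}$ satisfy $\re\tr(\Omega S)=0$ and $\re\tr(\Omega^2S)\le0$ for all skew-Hermitian $\Omega\in\F^{b\times b}$. If $\F=\C$, then $S=|S|$. If $\F=\R$, the hypothesis holds exactly when $S$ is symmetric and its two smallest eigenvalues have a nonnegative sum. In that case either $S=|S|$, or $S$ is invertible and $S=H_u|S|$, where $u$ is an eigenvector for the smallest eigenvalue of $|S|$.
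\end{lemma}

\begin{proof}
The first condition says that $S$ is Hermitian. Over $\C$, the choice $\Omega=\mathrm{i}uu^*$ gives $u^*Su\ge0$. Over $\R$, in an eigenbasis of $S$ with eigenvalues $s_1\le\dots\le s_b$,
\begin{equation}\label{eq:hessblock}
\tr(\Omega^2S)=-\sum_{i<j}(s_i+s_j)\,\Omega_{ij}^2 .
\end{equation}
So the second condition means $s_1+s_2\ge0$. If $s_1<0$, all other eigenvalues are at least $|s_1|$.
\end{proof}

We also use the inequality of Araki and Yamagami \cite{AY}: for square matrices of equal size,
\begin{equation}\label{eq:AY}
\bigl\|\,|M|-|M'|\,\bigr\|\le\sqrt2\,\|M-M'\| .
\end{equation}

\section{Two Factors and Arbitrary Targets}\label{sec:two}

\subsection{Second-order Conditions}
Let $A=B_2PB_1$. Denote by $\cB_1$ and $\cB_2$ the algebras of all matrices with the block patterns of $PB_1P^\top$ and of $B_2$. Each pattern comes from a partition of the indices, and $\cB_1\cap\cB_2$ comes from the common refinement. This intersection is diagonal in the case of disjoint supports in \cite{AR} and is larger in the overlapping case. We treat both cases together.

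Let $\cE_i$ set to zero the entries outside the pattern of $\cB_i$. It is an orthogonal projection that preserves the trace, and $\cE_i(MWM')=M\cE_i(W)M'$ for $M,M'\in\cB_i$. Each $\cE_i$ maps the other algebra into $\cB_1\cap\cB_2$. Put
\[
R=PB_1Z^*B_2,\qquad S_i=\cE_i(R).
\]
For skew-Hermitian $K\in\cB_2$ and $L\in\cB_1$, the value of $f$ at $B_2e^{tK}e^{tL}PB_1$ is $\re\tr(Re^{tK}e^{tL})$. Hence at a second-order critical point every block of $S_1$ and $S_2$ satisfies Lemma~\ref{lem:block}, and
\begin{equation}\label{eq:soc}
\re\tr\bigl(R\,(K^2+2KL+L^2)\bigr)\le0 .
\end{equation}

\subsection{Approximation Guarantee}

\begin{theorem}\label{thm:two}
Let $P$ and $Z\in\F^{N\times N}$ be arbitrary, and let $A=B_2PB_1$ be a second-order critical point of \eqref{eq:problem}. Put $\nu=\frac12\max_i\bigl\|S_i-|S_i|\bigr\|$. Then
\begin{equation}\label{eq:main}
\|A-Q\|\le8\|Z-Q\|+4\nu\qquad\text{for every }Q\in\cA_2^{\F}.
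\end{equation}
With $\rho=\dist(Z,\cA_2^{\F})$ and $k=\max(k_1,k_2)$, it follows that:
\begin{enumerate}
\item[(i)] if $\F=\C$, or if $S_1$ and $S_2$ are positive semidefinite, then $\|A-Z\|\le9\rho$;
\item[(ii)] if $\F=\R$, then $\|A-Z\|\le13\rho+4\sqrt k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q=Q_2PQ_1$ and $\varepsilon=\|Z-Q\|$. The matrices $U=PB_1Q_1^*P^\top\in\cB_1$ and $V=Q_2^*B_2\in\cB_2$ are unitary, and
\[
\|R-UV\|=\varepsilon,\qquad \|A-Q\|=\|I-UV\| .
\]

\emph{Step 1: normalization.}
Let $G,G'\in\cB_1\cap\cB_2$ be unitary. We may replace $(B_2,PB_1)$ by $(B_2G,G^*PB_1)$, and treat the factors of $Q$ in the same way with $G'$. This preserves $A$, $Q$, $\nu$ and second-order criticality, and it turns $Y:=\cE_1(V)$ into $G'^*YG$. By a blockwise SVD we may therefore assume that $Y=\diag(y_j)$ with $0\le y_j\le1$. Put
\[
x_j=U_{jj},\qquad U_0=U-\diag(x_j),\qquad V_0=V-Y,
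\]
\[
a_j=1-|x_j|^2,\qquad c_j=1-y_j^2,\qquad T=\sum_ja_jc_j .
\]
Then $\cE_1(V_0)=0$ and $\cE_1(VV_0^*)=\cE_1(V_0V_0^*)=\diag(c_j)$. Both $U_0^*U$ and $U_0^*U_0$ lie in $\cB_1$ and have diagonal entries $a_j$. In particular,
\begin{equation}\label{eq:norms}
\|U_0\|^2=\sum_ja_j,\qquad \|V_0\|^2=\sum_jc_j,\qquad \|U_0V_0\|^2=\tr(UVV_0^*U_0^*)=T .
\end{equation}

\emph{Step 2: one factor at a time.}
Let $\eta=(1+\sqrt2)\varepsilon+2\nu$. We have $\|S_1-UY\|\le\varepsilon$ and $|UY|=Y$. By \eqref{eq:AY},
\begin{equation}\label{eq:UY}
\|UY-Y\|\le\|UY-S_1\|+\bigl\|S_1-|S_1|\bigr\|+\bigl\||S_1|-Y\bigr\|\le\eta .
\end{equation}
The off-diagonal part of $UY-Y$ is $U_0Y$, so $\sum_ja_jy_j^2\le\eta^2$.

Next let $X=\cE_2(U)$. As $S_2$ is Hermitian, $\|S_2-V^*X^*\|\le\varepsilon$, and the same argument gives $\bigl\|XV-|X^*|\bigr\|\le\eta$. The part of $XV-|X^*|$ outside the pattern of $\cB_1$ is $XV_0$. Hence
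\[
\sum_j|x_j|^2c_j\le\tr\bigl(X^*X\diag(c_j)\bigr)=\|XV_0\|^2\le\eta^2 .
\]
Set $w^2=T+\eta^2$. Since $a_j=a_jc_j+a_jy_j^2$ and $c_j=a_jc_j+|x_j|^2c_j$, we obtain
\begin{equation}\label{eq:w}
\|U_0\|\le w,\qquad\|V_0\|\le w,\qquad\|U_0V_0\|\le w .
\end{equation}

\emph{Step 3: both factors at once.}
It remains to bound $T$. For each index $j$ let $p_j=U_0e_j$ and $q_j=V_0^*e_j$, and take the directions
\[
L_j=e_jp_j^*-p_je_j^*\in\cB_1,\qquad K_j=q_je_j^*-e_jq_j^*\in\cB_2 .
\]
The vectors $e_j,p_j,q_j$ are mutually orthogonal, because $U_0$ and $V_0$ have zero diagonals and $\cE_1(V_0U_0)=0$. Therefore
\[
L_j^2=-a_je_je_j^*-p_jp_j^*,\qquad K_j^2=-c_je_je_j^*-q_jq_j^*,\qquad K_jL_j=q_jp_j^* .
\]
Summation over $j$ gives
\[
\sum_jL_j^2=-(U_0U^*+UU_0^*),\qquad \sum_jK_j^2=-(V^*V_0+V_0^*V),\qquad \sum_jK_jL_j=V_0^*U_0^* .
\]
As $S_i$ is Hermitian, $\re\tr(RM)=\re\tr(RM^*)$ for $M\in\cB_i$. So the sum of the inequalities \eqref{eq:soc} reads
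\[
\re\tr(R\Theta)\le0,\qquad \Theta=V_0^*U_0^*-U_0U^*-V^*V_0 .
\]
Now $\tr(UVU_0U^*)=\tr(YU_0)=0$ and $\tr(UVV^*V_0)=\tr(UV_0)=0$. Thus $\tr(UV\Theta)=T$ by \eqref{eq:norms}, and \eqref{eq:w} gives $T\le\varepsilon\|\Theta\|\le3\varepsilon w$. In other words $w^2\le3\varepsilon w+\eta^2$, so
\[
w\le\tfrac32\varepsilon+\sqrt{\tfrac94\varepsilon^2+\eta^2}\le4.35\,\varepsilon+2\nu .
\]

\emph{Step 4: conclusion.}
For $0\le y\le1$ and $-1\le\xi\le1$ we have
\[
2(1-y\xi)\le3(1-y^2)+2y^2(1-\xi).
\]
Indeed, both sides are affine in $\xi$, and the cases $\xi=\pm1$ are immediate. Take $y=y_j$ and $\xi=\re x_j$, and sum over $j$. Since $\tr(UV)=\sum_jx_jy_j$, this gives
\[
\|A-Q\|^2\le3\|V_0\|^2+\|UY-Y\|^2\le3w^2+\eta^2 .
\]
We have $\eta\le2.42\,\varepsilon+2\nu$ and $3\cdot4.35^2+2.42^2<64$, so Minkowski's inequality yields \eqref{eq:main}.

Now let $Q$ be nearest to $Z$. In case (i) we have $\nu=0$, by Lemma~\ref{lem:block} if $\F=\C$. In case (ii), Lemma~\ref{lem:block} shows that $S_i$ has at most $k$ negative eigenvalues. Moreover, $S_i$ lies within distance $\rho$ of a matrix of spectral norm at most one, namely $UY$ or $XV$. Restricting to the negative eigenspace gives $\nu\le\sqrt k+\rho$. Both claims follow from $\|A-Z\|\le\|A-Q\|+\rho$.
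\end{proof}

\begin{remark}\label{rem:reflect}
The additive term is easy to remove in practice. The blocks of $S_1$ and $S_2$ are the matrices whose skew-symmetric parts form the Riemannian gradient. Suppose that one of them has an eigenvalue $-\lambda<0$ with unit eigenvector $u$, extended by zeros. Then $B_2H_uPB_1$ lies in $\cA_2^{\R}$, and its squared error is smaller by $4\lambda$. A second-order critical point that admits no such step satisfies (i).
\end{remark}

\begin{remark}
Let $\ell$ be a smooth loss on $\C^{N\times N}$ with minimizer $W$ and Hessian eigenvalues in $[1-\delta,1]$, where $\delta<1/8$. A second-order critical point $A$ of $\ell$ on $\cA_2^{\C}$ is also one for \eqref{eq:problem} with $Z=A-\nabla\ell(A)$. Since $\|Z-W\|\le\delta\|A-W\|$, inequality \eqref{eq:main} gives $\|A-W\|\le9(1-8\delta)^{-1}\dist(W,\cA_2^{\C})$.
\end{remark}

\section{Higher-order Factorizations and Representable Targets}\label{sec:many}
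From now on each factor has $k$ blocks of size $b$. In this section the target is $Z=Q=Q_mP_{m-1}\cdots P_1Q_1\in\cA_m^{\F}$.

\subsection{Unique-path Architectures}
We view the product as a network. Its vertices $v,w$ are the positions of the blocks, arranged in layers $1,\dots,m$, and $B_v,Q_v$ denote the blocks at $v$. Each vertex has $b$ input wires and $b$ output wires. The permutation $P_l$ identifies the outputs of layer $l$ with the inputs of layer $l+1$. \emph{Cut} $0$ consists of the inputs of layer $1$, and cut $l$ of the outputs of layer $l$. Within a block, a wire also denotes the corresponding coordinate vector.

\begin{definition}
The architecture is \emph{unique-path} if any two vertices are joined by at most one directed path of wires.
\end{definition}

For $m=2$ this is the case of disjoint supports. The Perfect Shuffle sends output $s$ of block $r$ to position $sk+r$, with zero-based indices. Suppose it is used between all layers. The path that starts at block $r$ and takes outputs $s_1,\dots,s_t$ then ends at block
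\begin{equation}\label{eq:shuffle}
\bigl\lfloor\bigl(k(s_1+bs_2+\dots+b^{t-1}s_t)+r\bigr)/b^t\bigr\rfloor .
\end{equation}
These blocks are distinct if $b^t\le k$, so the architecture is unique-path whenever $b^m\le N$. The case $b=2$, $N=2^m$ gives butterfly matrices.

In a unique-path architecture, each entry of $A$ is either zero or the product of the block entries along one path. Define the \emph{correlations} $x_e$ and $y_e$ of the wires by $x=1$ on cut $0$, $y=1$ on cut $m$, and
\begin{equation}\label{eq:corr}
x_e=\sum_d(B_v)_{ed}\overline{(Q_v)_{ed}}\;x_d,\qquad
y_d=\sum_ey_e\,(B_v)_{ed}\overline{(Q_v)_{ed}} .
\end{equation}
Here $d$ runs over the inputs and $e$ over the outputs of $v$. By the Cauchy--Schwarz inequality, all correlations have modulus at most one. Summing over paths gives $f=\re\sum_ex_ey_e$, where $e$ runs over any one cut.Let $X_v=\diag(x_d)$ and $Y_v=\diag(y_e)$ collect the correlations on the inputs and outputs of $v$. Neither depends on $B_v$. The part of $f$ that depends on $B_v$ is $\re\tr S_v$, where
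\[
S_v=B_vX_vQ_v^*Y_v,\qquad (S_v)_{ee}=x_ey_e .
\]
At a local minimizer of \eqref{eq:problem}, every $S_v$ satisfies Lemma~\ref{lem:block}.

For $\F=\R$ we need two more notions. A \emph{change of signs} chooses $\sigma_e=\pm1$ for each wire, with $\sigma=1$ on cuts $0$ and $m$, and multiplies $(B_v)_{ed}$ by $\sigma_e\sigma_d$. It does not change $A$.

For a wire $e$ in cut $l$, let $q_e^\top$ be the corresponding row of $Q_lP_{l-1}\cdots Q_1$, or of $I$ if $l=0$. For wires in different cuts, $\langle q_d,q_e\rangle$ is the product of the entries of the target along the path between them, or zero if there is no path. The vectors $q_e$ of the outputs of $v$ span the same $b$-dimensional subspace $\cV_v\subset\R^N$ as those of its inputs. If no block of $Q$ has a zero entry, then $\cV_v\perp\cV_w$ exactly when no directed path joins $v$ and $w$.

\subsection{Form of the Local Minimizers}

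\begin{theorem}\label{thm:form}
Let the architecture be unique-path, let $Z=Q\in\cA_m^{\F}$, and let $\bB$ be a local minimizer of \eqref{eq:problem}.
\begin{enumerate}
\item[(i)] If $\F=\C$, then $A=Q$.
\item[(ii)] If $\F=\R$, there is a set $\cI$ of vertices such that, after a change of signs,
\begin{equation}\label{eq:form}
\begin{gathered}
B_v=H_{u_v}Q_v\ \ (v\in\cI),\qquad B_v=Q_v\ \ (v\notin\cI),\\
\cV_v\perp\cV_w\ \ \text{for distinct }v,w\in\cI .
\end{gathered}
\end{equation}
\end{enumerate}
\end{theorem}

At a point of the form \eqref{eq:form}, the vectors $\hat u_v=\sum_e(u_v)_eq_e\in\cV_v$ are orthonormal, and $Q^\top A$ is the product of the reflections $H_{\hat u_v}$. Hence
\begin{equation}\label{eq:Pi}
A=Q(I-2\Pi),\qquad \Pi=\sum_{v\in\cI}\hat u_v\hat u_v^\top,\qquad \|A-Q\|^2=4|\cI|\le4k .
\end{equation}
Applied to global minimizers, (ii) recovers the uniqueness of a real factorization up to a change of signs. By compactness, the local minimizers in the blocks therefore correspond exactly to the local minimizers in the set $\cA_m^{\R}$.

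The proof uses more than the Hessian. Let $\bB$ minimize \eqref{eq:problem} on an open neighbourhood. Every point of this neighbourhood with the same value is again a local minimizer. A \emph{move} at $v$ is a change of $B_v$ alone that leads to such a point. We call $\bB$ \emph{generic} if no sufficiently small move makes a zero correlation nonzero, or lowers the modulus of a correlation from one.

Every local minimizer is a limit of generic ones with the same value. To see this, count the nonzero correlations and add the number of correlations of modulus less than one. Among the points of a small open neighbourhood with the same value, choose one with the largest count. The counted conditions are open, so this point is generic.

\begin{lemma}\label{lem:moves}
At a generic local minimizer, the following holds for every vertex $v$.
\begin{enumerate}
\item[(a)] If a move at $v$ changes $x_e$ for an output $e$ of $v$, then $|y_e|=1$.
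\item[(b)] At most one output $e$ of $v$ has $y_e=0$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:zero}.

\begin{proof}[Proof of Theorem~\ref{thm:form}]
Both conclusions define closed sets, so we may assume that $\bB$ is generic.

(i) Suppose that $X_v$ is unitary, as it is in the first layer. Then $C=B_vX_vQ_v^*$ is unitary, and Lemma~\ref{lem:block} gives $CY_v=|Y_v|$. So every output $e$ with $y_e\ne0$ is an eigenvector of $C$. By Lemma~\ref{lem:moves}(b), $C$ is diagonal, and the correlations $x_e=C_{ee}$ have modulus one. By induction, all $X_v$ are unitary. In the last layer $Y_v=I$, so $C=I$. Hence $f=N$ and $A=Q$.

(ii) We first record a case of equality. Let $d$ be an input of $v$. From $y_d=\langle B_vd,\,Y_vQ_vd\rangle$ we get
\begin{equation}\label{eq:equality}
|y_d|=1\quad\Longrightarrow\quad Y_vQ_vd=y_dB_vd,\ \text{ and }\ |y_e|=1\text{ whenever }(Q_v)_{ed}\ne0 .
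\end{equation}
We construct signs $\sigma_e$ cut by cut, starting from $\sigma=1$ on cut $0$, so that each wire satisfies
\begin{equation}\label{eq:inv}
x_e=\sigma_e,\qquad\text{or}\qquad |x_e|<1\ \text{ and }\ y_e=\sigma_e .
\end{equation}

Assume this for the inputs of $v$. Let $\Sigma=\diag(\sigma_d)$, and let $J$ be the set of inputs with $|x_d|<1$. Put
\[
C=B_v\Sigma Q_v^\top,\qquad \widetilde S=CY_v .
\]
The matrix $C$ is orthogonal, so $|\widetilde S|=|Y_v|$. By \eqref{eq:equality},
\begin{equation}\label{eq:tilde}
\widetilde S-S_v=\sum_{d\in J}(1-x_dy_d)\,(B_vd)(B_vd)^\top .
\end{equation}
The right side is positive semidefinite, and it is nonzero unless $J$ is empty. It vanishes in all rows and columns $e$ with $|y_e|<1$. Thus $\widetilde S$ is symmetric, and its two smallest eigenvalues have a nonnegative sum. Lemma~\ref{lem:block} leaves three cases.

\emph{Case 1: $\widetilde S=|Y_v|$.} As in part (i), $C$ is diagonal.

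\emph{Case 2: $\widetilde S=H_u|Y_v|$ and $|Y_v|\ne I$.} The vector $u$ lies in the span $E$ of the outputs on which $|y_e|$ takes its smallest value, and this value lies in $(0,1)$. For a unit vector $u'\in E$ near $u$, replace $B_v$ by $H_{u'}H_uB_v$. This does not affect the right side of \eqref{eq:tilde}. So it preserves $\tr S_v$, and it is a move. After it, $x_ey_e=(1-2u_e'^2)|y_e|$ for the outputs $e\in E$. If $\dim E\ge2$, some such $x_e$ changes, contrary to Lemma~\ref{lem:moves}(a). So $u$ is a coordinate vector up to sign, and $C$ is again diagonal.

In Cases 1 and 2 we put $\sigma_e=C_{ee}$. Then $(B_v)_{ed}=\sigma_e\sigma_d(Q_v)_{ed}$ and
\[
x_e=\sigma_e\sum_d(Q_v)_{ed}^2\,\sigma_dx_d .
\]
If $(Q_v)_{ed}=0$ for all $d\in J$, then $x_e=\sigma_e$. Otherwise $|x_e|<1$. In that case take $d\in J$ with $(Q_v)_{ed}\ne0$. Row $e$ of the identity in \eqref{eq:equality} gives $y_e=\sigma_e$. So \eqref{eq:inv} holds on the outputs.

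\emph{Case 3: $\widetilde S=H_u$ and $|Y_v|=I$.} By \eqref{eq:tilde}, the smallest eigenvalue of $S_v$ is at most $-1$, and the others are at most $1$. Lemma~\ref{lem:block} forces equality throughout. Hence $S_v=\widetilde S$, the set $J$ is empty, and $M=X_vQ_v^\top Y_v$ is orthogonal.

Replacing $B_v=H_uM^\top$ by $H_{u'}M^\top$ is a move for every unit vector $u'$ near $u$. After it,
\[
x_ey_e=1-2u_e'^2\ \text{ on the outputs},\qquad x_dy_d=1-2(Mu')_d^2\ \text{ on the inputs}.
\]
For almost every $u'$, all these numbers have modulus less than one. Since $\bB$ is generic, already at $\bB$ we have
\begin{equation}\label{eq:defect}
|x_e|<1=|y_e|\ \text{ on the outputs of }v,\qquad |y_d|<1\ \text{ on its inputs}.
\end{equation}
We put $\sigma_e=y_e$, which gives \eqref{eq:inv}, and we include $v$ in $\cI$. Then $B_v=Y_vH_{u_v}Q_v\Sigma$ with $u_v=Y_vu$, as required.

This completes the induction. In the last layer $Y_v=I$, so Case 2 does not occur, and Cases 1 and 3 both give $\sigma_e=1$. Thus $\sigma$ is a change of signs.

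It remains to check the orthogonality in \eqref{eq:form}. It is automatic within a layer. Let $v,w\in\cI$ with $v$ in an earlier layer, and suppose that $\langle q_e,q_d\rangle\ne0$ for an output $e$ of $v$ and an input $d$ of $w$. Then $d=e$, or a path with nonzero entries of the target leads from $e$ to $d$. We have $|y_e|=1$, so \eqref{eq:equality} gives $|y_d|=1$. This contradicts \eqref{eq:defect} at $w$.
\end{proof}

\subsection{Existence of Spurious Minima}
Let $\F=\R$ and let $\bB$ have the form \eqref{eq:form}. For a vertex $w$, denote by $\kappa_w$ the sum of the two largest eigenvalues of the compression of $\Pi$ to $\cV_w$.

\begin{theorem}\label{thm:exist}
Let the architecture be unique-path. Every point of the form \eqref{eq:form} is critical. It is a local minimizer if $\kappa_w<1$ for all $w\notin\cI$. It is not a local minimizer if $\kappa_w>1$ for some $w$.
\end{theorem}

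\begin{proof}
Replace one block $B_w$ by $e^{t\Omega}B_w$. Let $\widehat\Omega$ be the operator on $\cV_w$ whose matrix in the basis $(q_e)$ of the outputs is $\Omega$, extended by zero. The reflections $H_{\hat u_v}$ commute, so $f$ becomes $\tr\bigl(e^{t\widehat\Omega}(I-2\Pi)\bigr)$. Its first derivative vanishes at $t=0$.

By \eqref{eq:hessblock}, the second derivative is negative definite in $\Omega$ if $\kappa_w<1$, and it takes a positive value if $\kappa_w>1$. For $w\in\cI$ the compression of $\Pi$ is $\hat u_w\hat u_w^\top$. The second derivative is then negative semidefinite with a kernel of dimension $b-1$.

We claim that all mixed derivatives in two different blocks vanish. This is clear if no path joins them. Otherwise let the path leave $v$ by the wire $e$ and enter $w$ by the wire $d$. The terms of $f$ that contain both blocks add up to $x_e\theta y_d$, where $\theta$ is the product of the entries of $\bB$ and of the target between $e$ and $d$. The mixed derivative is $\dot x_e\theta\dot y_d$. Correlations never exceed one, so it vanishes if $x_e=1$ or $y_d=1$.

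Suppose that $x_e\ne1$, $y_d\ne1$ and $\theta\ne0$. At a vertex outside $\cI$, the recursions \eqref{eq:corr} are averages whose weights are squared entries of the target. So we can follow nonzero entries of the target backwards from $e$ to an output of a vertex of $\cI$. In the same way we can go forwards from $d$ to an input of a vertex of $\cI$. The subspaces of these two vertices are not orthogonal, which contradicts \eqref{eq:form}. This proves the claim.

Now let $\kappa_w<1$ for all $w\notin\cI$. The Hessian of $f$ is negative semidefinite with a kernel of dimension $(b-1)|\cI|$. Varying the lines spanned by the $u_v$ gives a manifold of critical points of the same dimension, on which $f$ is constant. The Hessian is thus negative definite in the normal directions, and the Morse--Bott lemma \cite{BH} shows that $\bB$ is a local maximizer of $f$.
\end{proof}

\begin{corollary}\label{cor:values}
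Let the architecture be unique-path with $b\ge3$. For every target $Q\in\cA_m^{\R}$, the values of $\|A-Q\|^2$ at local minimizers are exactly $0,4,\dots,4k$. The largest relative error $\|A-Q\|/\|Q\|$ among them is $2/\sqrt b$.
\end{corollary}

\begin{proof}
No other value occurs, by \eqref{eq:Pi}. Conversely, let $\cI$ be any subset of the first layer, and take $u_v=b^{-1/2}(1,\dots,1)^\top$. The other vertices of the first layer have $\kappa_w=0$. Let $w$ lie in a later layer. At most one output of each $v\in\cI$ is joined to $w$, and it reaches only one input of $w$. So the compression of $\Pi$ is diagonal in the basis $(q_d)$ of the inputs of $w$. Its entries satisfy
\[
\sum_{v\in\cI}\langle\hat u_v,q_d\rangle^2\le\frac1b\sum_{e\text{ in cut }1}\langle q_e,q_d\rangle^2=\frac1b .
\]
Hence $\kappa_w\le2/b<1$, and Theorem~\ref{thm:exist} applies.
\end{proof}

In particular, the term $4\sqrt k$ in Theorem~\ref{thm:two} is optimal up to a factor of two.

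\begin{remark}
The two fields already differ for the classical transforms of order $N=2^m$. The normalized Fourier matrix in bit-reversed order is a unitary butterfly matrix, so fitting it has no spurious local minimum. For the normalized Walsh--Hadamard matrix with $N\ge8$, insert $H_u$ with $u=(1,1)^\top/\sqrt2$ at two vertices of the first layer that feed no common vertex of the second. All entries of the blocks $Q_v$ have square $1/2$, so $\kappa_w\le1/2$ outside $\cI$. This gives a real local minimizer with squared error $8$.
\end{remark}

\section{Consequences for Optimization}\label{sec:consequences}

\subsection{Absence of Barriers}
The set $\cA_m^{\R}$ is disconnected, so some spurious minima are to be expected from determinants alone. The next proposition shows that they also occur in the connected component of the target, and that no barrier separates them from it.

\begin{proposition}\label{prop:barrier}
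Let $\bB$ have the form \eqref{eq:form}, with an even number of vertices of $\cI$ in each connected component of the network. Then a continuous path of blocks joins $\bB$ to a factorization of $Q$, and $\|A-Q\|^2\le4|\cI|$ along it.
\end{proposition}

\begin{proof}
A reflection can be passed to an adjacent vertex. To pass it through an output $e$ of $v$, rotate $u_v$ to $e$. The reflection now flips the sign of this wire. After a change of signs, the block at $v$ is $Q_v$ and the next block is $Q_wH_e=H_{Q_we}Q_w$. To pass it through an input $d$, rotate $u_v$ to $Q_vd$ instead.

Choose two vertices of $\cI$ at the smallest distance in the undirected network, and carry one reflection to the other. Then rotate its vector onto that of the other, so that the two cancel. Repeat until none is left. At all times $Q^\top A$ is a product of at most $|\cI|$ reflections. So $A-Q$ has rank at most $|\cI|$ and spectral norm at most two.
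\end{proof}

\subsection{Gradient Flow from the Identity}
The spurious minima nevertheless attract open sets. We use the identity initialization suggested in \cite{AR}, and the Frobenius metric on the blocks.

\begin{corollary}\label{cor:flow}
Fix $b\ge3$ and $m\ge2$. There is $c=c(b,m)>0$ with the following property. Let $b^m$ divide $N$, let all $P_l$ be the Perfect Shuffle, and draw the blocks of $Q$ independently and uniformly from $\mathrm{SO}(b)$. Start the Riemannian gradient flow of $\ell=\|A-Q\|^2$ with all $B_v=I$. Then, with probability at least $1-e^{-cN}$, we have $\ell\ge cN$ at all times.
\end{corollary}

\begin{proof}
By \eqref{eq:shuffle}, blocks $r,r'$ of the first layer have a common descendant exactly when $\lfloor r/b^{m-1}\rfloor=\lfloor r'/b^{m-1}\rfloor$. So the network has $N/b^m$ components, each with $b^{m-1}$ vertices per layer. The loss and the flow split accordingly, and the parts are independent. There are finitely many networks of this size. By Hoeffding's inequality, it suffices to show that in each of them the loss stays at least $8$ with positive probability.

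Consider one component. Take the target whose blocks are $H_u$, with $u=b^{-1/2}(1,\dots,1)^\top$, at two vertices of the first layer, and $I$ elsewhere. Change the signs along a simple undirected path between these two vertices. This gives a tuple $\mathbf Q^0$ with all blocks in $\mathrm{SO}(b)$. For this target, the identity tuple $\mathbf I$ is one of the minimizers constructed in Corollary~\ref{cor:values}, with $\ell=8$.

The manifold of critical points through $\mathbf I$ depends smoothly on the blocks of the target, and the normal Hessian of $\ell$ is positive definite. Hence
\[
0\le\ell-8\le C\,\|\mathrm{grad}_{\bB}\,\ell\|^2
\]
in a neighbourhood of $(\mathbf I,\mathbf Q^0)$, for some constant $C$. Inside it the flow satisfies $\|\dot{\bB}\|\le-2\sqrt C\,\frac{\mathrm d}{\mathrm dt}\sqrt{\ell-8}$. So the trajectory has length at most $2\sqrt{C(\ell(\mathbf I)-8)}$, which tends to zero as the target tends to $\mathbf Q^0$. For an open set of targets, the flow therefore never leaves the neighbourhood.
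\end{proof}

\subsection{Perturbed Targets}
For unitary blocks, Theorem~\ref{thm:two} is a stable form of Theorem~\ref{thm:form}(i). We now show that no stable form exists for more than two factors.

\begin{proposition}\label{prop:unstable}
Let the architecture be unique-path, over either field. Let all blocks of $Q$ be $I$. Let all blocks of $A$ be the cyclic shift, with one sign changed if this is needed to make the determinant one. Then $\tr(Q^*A)=0$, and $A$ is a strict local minimizer in $\cA_m^{\F}$ for the target $Z=Q+\tau A$ in each of the following cases:
\begin{enumerate}
\item[(i)] $m\ge3$ and $\tau>0$;
\item[(ii)] $m=2$, $b\ge3$ and $\tau>1/2$.
\end{enumerate}
\end{proposition}

Here $\|A-Z\|^2=N(1+(1-\tau)^2)$, while $\|Q-Z\|^2=N\tau^2$. So the approximation ratio of local minimizers is unbounded for $m\ge3$. For $m=2$, the constant $9$ cannot be replaced by a number smaller than $\sqrt5$.

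\begin{proof}
Let $A'\in\cA_m^{\F}$ have blocks $B_v'$. Put $G_v=B_v^*B'_v$ and $\delta=\|A'-A\|$. The trace $\tr(Q^*A')$ is a sum of $N$ products, each containing one diagonal entry of a block $B_v'$ from each layer. Every diagonal entry is used once. In particular $\tr(Q^*A)=0$, and therefore
\begin{equation}\label{eq:diff}
\|A'-Z\|^2-\|A-Z\|^2=\tau\delta^2-2\re\tr(Q^*A') .
\end{equation}

The trace $\tr(A^*A')$ has the same form with the diagonal entries of the $G_v$. For numbers of modulus at most one and $l\ne l'$,
\[
2-2\re(g_1\cdots g_m)\ge(1-|g_l|^2)+(1-|g_{l'}|^2).
\]
Sum this over the $N$ products. It follows that the squared moduli of all off-diagonal entries of the $G_v$ in any two layers add up to at most $\delta^2$. The diagonal entries of $B_v'$ are, up to sign, the entries $(G_v)_{j-1,j}$ with cyclic indices. Hence $|\tr(Q^*A')|\le N\delta^m$, and \eqref{eq:diff} proves (i).

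For (ii), the orthogonality of the columns of $G_v$ gives $|(G_v)_{ij}|=|(G_v)_{ji}|+O(\delta^2)$ as $\delta\to0$. For $b\ge3$ the $2b$ positions $(j-1,j)$ and $(j,j-1)$ are distinct. So the squared moduli of the diagonal entries of all $B_v'$ add up to at most $\delta^2/2+O(\delta^3)$. This sum is an upper bound for $2|\tr(Q^*A')|$, and \eqref{eq:diff} again applies.
\end{proof}

\section{Conclusion}
For two factors, Riemannian optimization on $\GS$ matrices has a global guarantee. With unitary blocks, every second-order critical point is optimal within a constant factor. With real blocks, the only further obstacle is one reflection per block, which the step of Remark~\ref{rem:reflect} removes. For representable targets, such reflections account for all spurious minima in every unique-path architecture. Stability under perturbation of the target is lost from three factors on.

Several questions remain. The best constant in Theorem~\ref{thm:two}(i) lies between $\sqrt5$ and $9$. Theorem~\ref{thm:exist} leaves the case $\max_{w\notin\cI}\kappa_w=1$ undecided. We have not estimated the constant in Corollary~\ref{cor:flow}, so it gives no rate when $b$ grows with $N$. Parameter sharing is not covered, and neither are architectures with $m\ge3$ that are not unique-path.

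\appendix
\section{Vanishing Correlations}\label{app:zero}
We prove Lemma~\ref{lem:moves}. Let $\bB$ be a local minimizer. Call a wire $e$ \emph{dead} if $x_e=y_e=0$. Call it \emph{stationary} if, for some $\lambda\in\F\setminus\{0\}$, the function $\re(\lambda y_e)$ of the blocks has a critical point at $\bB$. We begin with two observations.

First, for distinct outputs $e$ of one vertex $v$, the functions $y_e$ depend on disjoint sets of blocks, by the unique-path property. So if $\re\sum_e\lambda_ey_e$ is critical at $\bB$ for some constants $\lambda_e$, then every output with $\lambda_e\ne0$ is stationary. In particular,
\begin{equation}\label{eq:stationary}
\text{if a move at $v$ changes $x_e$ for an output $e$, then $e$ is stationary.}
\end{equation}
Indeed, regard $f$ as a function of the later layers, once before and once after the move. Both functions are critical at the given blocks. Their difference is $\re\sum_e\lambda_ey_e$, where $\lambda_e$ is the change of $x_e$.

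Second, let $W$ be unitary, close to $I$, and equal to the identity on $(\ker S_v)^\perp$. Since $S_v$ is Hermitian, $WS_v=S_v$. So replacing $B_v$ by $WB_v$ is a move, which we call a \emph{kernel move}. If $y_e=0$ for an output $e$, then $e\in\ker S_v$. The move changes $x_e=e^*c$ to $e^*Wc$, where $c=B_vX_vQ_v^*e$.

\begin{lemma}\label{lem:tree}
Suppose that no cut after cut $l$ contains a dead wire. Then:
\begin{enumerate}
\item[(a)] every stationary wire $d$ in cut $l$ has $|y_d|=1$;
\item[(b)] if $e$ in cut $l$ is an output of $v$ with $y_e=0\ne x_e$, then $\F=\R$, no other output of $v$ has $y=0$, and $(B_v)_{ed}\,x_d=x_e\,(Q_v)_{ed}$ for all inputs $d$ of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first deduce (b) from (a) for the same cut. If $\F=\C$, a kernel move multiplies $x_e$ by a phase. If $\F=\R$ and $\dim\ker S_v\ge2$, a plane rotation in the kernel changes $x_e$ to $x_e\cos t+\beta\sin t$ for some $\beta$. In both cases $x_e$ changes, so \eqref{eq:stationary} and (a) give $|y_e|=1$, a contradiction.

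Hence $\F=\R$, and $\ker S_v$ is spanned by $e$. So the other outputs have $y\ne0$. Row $e$ of the symmetric matrix $S_v=(B_vX_vQ_v^\top)Y_v$ vanishes. Therefore $e^\top B_vX_vQ_v^\top=x_ee^\top$, which is the identity in (b).

We prove (a) by descending induction on $l$. It is trivial for $l=m$. Let $d$ be an input of $v$, and let $\re(\lambda y_d)$ be critical with $\lambda\ne0$. Both (a) and (b) hold for the outputs of $v$, and none of them is dead. Criticality in the later layers, the first observation and the induction hypothesis give
\begin{equation}\label{eq:prop}
|y_e|=1\qquad\text{whenever}\qquad(B_v)_{ed}(Q_v)_{ed}\ne0 .
\end{equation}
The column $B_vd$ can move in every direction on the unit sphere. So criticality in $B_v$ gives a real number $\mu$ such that
\begin{equation}\label{eq:mu}
\overline{\lambda y_e}\,(Q_v)_{ed}=\mu\,(B_v)_{ed}\qquad\text{for all outputs }e .
\end{equation}

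Suppose that $(Q_v)_{ed}\ne0$. Then also $(B_v)_{ed}\ne0$: this follows from \eqref{eq:mu} if $y_e\ne0$, and from (b) if $y_e=0$. By \eqref{eq:prop}, we thus have $|y_e|=1$ on the support of $Q_vd$. Taking norms in \eqref{eq:mu} gives $|\lambda|=|\mu|$. Finally, \eqref{eq:corr} and \eqref{eq:mu} give $\lambda y_d=\mu$, so $|y_d|=1$.
\end{proof}

\begin{lemma}\label{lem:dead}
A generic local minimizer has no dead wire.
\end{lemma}

\begin{proof}
Otherwise take a dead wire $e$ in the earliest possible cut. It is an output of some vertex $v$, since $x=1$ on cut $0$. By genericity, $e^*Wc=0$ for all small kernel moves. The vectors $W^*e$ span $\ker S_v$, so $c$ is orthogonal to this kernel. Hence $c=S_vh$ for some $h$, that is,
\[
X_vQ_v^*g=0,\qquad g=e-Y_vh .
\]
The vector $Q_v^*g$ is thus supported on inputs with $x_d=0$. As $g_e=1$, one of these inputs has $(Q_v)_{ed}\ne0$. It is not dead, so $y_d\ne0$.

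Transposing all matrices reverses the network and exchanges $x$ with $y$. No cut before that of $d$ contains a dead wire, so Lemma~\ref{lem:tree}(b) applies to $d$ in the reversed network. It gives $y_e(B_v)_{ed}=y_d(Q_v)_{ed}$. The left side is zero and the right side is not, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
By Lemma~\ref{lem:dead}, Lemma~\ref{lem:tree} applies to every cut. Part (a) follows from \eqref{eq:stationary} and Lemma~\ref{lem:tree}(a). Part (b) follows from Lemma~\ref{lem:tree}(b).
\end{proof}

\end{document}
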